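# Uniform spectral gaps for the perturbed maximum eigenvalue function: the exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A(x)$ be an $n\times n$ symmetric matrix depending affinely on $x\in\mathbb R^m$. Methods that minimize its largest eigenvalue with $r$ leading eigenvectors are governed by the gap $\lambda_1-\lambda_{r+1}$. We ask how large this gap can be made, at all points $x$ at once, by adding a constant matrix of spectral norm at most one. For $r\ge C\sqrt{m\log n}$, a Gaussian matrix gives a gap of order $(r/n)^{2/3}$, whatever $A$ is. In the worst case no perturbation does better, even one tailored to $A$. We prove this up to a constant factor when $m\ge n-1$, and up to a factor $n^{o(1)}$ when $m\ge(\log n)^C$. The first case rests on a deterministic fact: for $0<\varepsilon\le1$, the diagonal of any symmetric matrix of norm at most one can be changed so that $n\varepsilon^{3/2}/1000$ eigenvalues lie within $\varepsilon$ of the largest. As an application, for $r\ge C\sqrt{m\log n}$ an accelerated method using $r$ eigenvectors per iteration reaches accuracy $\bar\varepsilon$ with high probability in $O((n/r)^{1/3}/\bar\varepsilon)$ iterations, with no regularity assumption.

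**Key words.** eigenvalue optimization – semidefinite programming – $\varepsilon$-multiplicity – smoothed analysis – spectral bundle methods

## 1. Introduction

### 1.1. Overview

The idea of minimizing a largest eigenvalue with the help of a few leading eigenvectors goes back to Cullum, Donath and Wolfe [9]. The problem is

$$(P)\qquad \inf_{x\in\mathbb R^m} f(x),\qquad f(x):=\lambda_1(A(x)),\qquad A(x):=A_0+\mathcal Ax\in\mathcal S_n .$$

The approximate eigenvalue method, as analyzed by Oustry [22], keeps the $r_\varepsilon$ eigenvalues within $\varepsilon$ of $\lambda_1$ and solves a quadratic program over semidefinite matrices of order $r_\varepsilon$. The cost of an iteration depends on $r_\varepsilon$, and its progress depends on the separation from the remaining eigenvalues. Given a tolerance $\bar\varepsilon$, the $\varepsilon$-strategy of [22, Sect. 3.3] finds a separation $\bar\varepsilon/n$ by the pigeonhole principle. It leaves $r_\varepsilon$ uncontrolled.

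There is another way to spend the tolerance. Replacing $A_0$ by $A_0+E$ changes $f$ by at most $\|E\|$, and may thin out the top of the spectrum. *How much separation can be bought in this way, once and for all points $x$?* Put $g_r(X):=\lambda_1(X)-\lambda_{r+1}(X)$, so that $r_\varepsilon(X)\le r$ exactly when $g_r(X)\ge\varepsilon$. Define

$$\Gamma(n,m,r):=\inf_{A}\ \sup_{\|E\|\le1}\ \inf_{x\in\mathbb R^m}\ g_r(A(x)+E),\tag{1}$$

where $A$ ranges over all affine mappings from $\mathbb R^m$ to $\mathcal S_n$. By homogeneity, a tolerance $\bar\varepsilon$ buys the gap $\bar\varepsilon\,\Gamma$.

Two extreme cases are easy. For $m=0$, a rank-one $E$ gives $\Gamma\ge1$. For $m+1\ge(r+1)(r+2)/2$ we have $\Gamma=0$: let $A(x)=\operatorname{Diag}(Z,-MI)$ with $Z$ ranging over the traceless matrices of order $r+1$, and let $M\to\infty$. In between, we prove that

$$\Gamma(n,m,r)\ \ge\ c\,(r/n)^{2/3}\qquad\text{if } m\ge1,\ r\ge C\sqrt{m\log n},\tag{2}$$

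$$\Gamma(n,m,r)\ \le\ 100\,(r/n)^{2/3}\qquad\text{if } m\ge n-1,\tag{3}$$

$$\Gamma(n,m,r)\ \le\ n^{C/\log\log n}\,(r/n)^{2/3}\qquad\text{if } m\ge(\log n)^C,\ n\ge C.\tag{4}$$

The perturbation behind (2) is Gaussian and ignores the data. Bounds (3) and (4) show that, in the worst case, knowing the data does not improve the exponent. The mapping behind (3) is the classical one, in which $x$ acts on the diagonal as in graph partitioning and max-cut relaxations.

The closest earlier results belong to the smoothed analysis of the Burer–Monteiro method [6, 24, 8]. There, a Gaussian perturbation is shown to prevent about $\sqrt m$ eigenvalues from clustering, uniformly over a bounded set of multipliers. The estimates used, like those of [1], do not distinguish the edge of the spectrum from its bulk, so they cannot give more than order $r/n$. Bound (2) improves this exponent and holds on all of $\mathbb R^m$, independently of the size of the data. Its proof uses the gap comparison of Mangoubi and Vishnoi [16].

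We know of no earlier study of (1) with $E$ adapted to $A$, and (3) and (4) are the main contribution. Selecting principal submatrices in the manner of Bourgain and Tzafriri [7] leads to the exponent $1/2$ in (3). Our proof uses rank-one updates of a resolvent, as barrier arguments do [4], and obtains $2/3$ from a monotonicity formula.

Section 2 proves (2), Sect. 3 proves (3), and Sect. 4 proves (4). Section 5 turns (2) into an algorithm.

### 1.2. Notation and terminology

- $\mathcal S_n$: the real symmetric $n\times n$ matrices, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$
- $\|\cdot\|$: the Euclidean norm of a vector and the *spectral* norm of a matrix
- $r_\varepsilon(X):=\#\{i:\lambda_i(X)>\lambda_1(X)-\varepsilon\}$: the $\varepsilon$-multiplicity
- $r$: an integer with $1\le r<n$
- $c,C$: positive absolute constants, which may change from line to line unless they carry an index
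- $G$: a GOE matrix, whose entries on and above the diagonal are independent centered Gaussians, of variance $2/n$ on the diagonal and $1/n$ off it

We recall that $\mathbb P(\|G\|>3)\le2e^{-n/4}$ [10].

## 2. Opening a gap

In this section we bound the probability that the top of the spectrum of $X+G$ is crowded, for a fixed $X$. We then reduce an affine mapping to finitely many such matrices.

### 2.1. A single matrix

The worst matrix $X$ is zero. This follows from [16, Lemma 4.2], and we include the short argument.

**Lemma 1.** *For all $X\in\mathcal S_n$ and $s\ge0$, we have $\mathbb P(g_r(X+G)\le s)\le\mathbb P(g_r(G)\le s)$.*

*Proof.* Suppose first that $X$ has simple eigenvalues. The spectrum of $X+G$ is distributed as the value at time $1$ of Dyson's Brownian motion

$$d\lambda_i=\sqrt{2/n}\,d\beta_i+\frac1n\sum_{j\ne i}\frac{dt}{\lambda_i-\lambda_j},$$

started at the spectrum of $X$. This equation has a unique strong solution, without collisions [2, Sect. 4.3]. The spacing $a_i=\lambda_i-\lambda_{i+1}$ has drift

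$$\frac1n\Big[\frac2{a_i}-\sum_{j\ne i,i+1}\frac{a_i}{(\lambda_i-\lambda_j)(\lambda_{i+1}-\lambda_j)}\Big],$$

which is nondecreasing in each of the other spacings.

Drive two solutions by the same noise. The difference $u$ of their spacing vectors satisfies $\dot u=M(t)u$, where $M(t)$ is continuous and has nonnegative off-diagonal entries. Hence $u(0)\ge0$ implies $u(1)\ge0$. It follows that $g_r(X+G)$ stochastically dominates $g_r(\tau X+G)$ for $0<\tau<1$. Let $\tau\to0$, and obtain a general $X$ by approximation. □

**Lemma 2.** *There is $c_1\in(0,1]$ such that $\mathbb P\big(g_r(G)\le c_1(r/n)^{2/3}\big)\le e^{-r^2}$ whenever $C\le r<n$.*

*Proof.* We first find a typical event on which the eigenvalues are spread out. Let $Z(t)$ count the eigenvalues of $G$ above $t$. Let $\nu(t)=n\int_t^\infty\varrho$, where $\varrho$ is the semicircle density on $[-2,2]$. Then

$$|\mathbb EZ(t)-\nu(t)|\le C,\qquad \operatorname{Var}Z(t)\le C(1+\nu(t)).\tag{5}$$

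Indeed, for the counting function $Z_U$ of the Gaussian unitary ensemble, the first bound is the theorem of [13]. The second holds because a determinantal count has variance at most its mean. By [12], $Z_U$ is distributed as $\lfloor(Z+Z')/2\rfloor$, where $Z'$ is the count for an independent GOE matrix of order $n+1$ with the same entry variances. Interlacing gives $|\mathbb EZ-\mathbb EZ'|\le1$, and (5) follows. This transfer is the one used in [21].

Put $h=\lfloor r/3\rfloor$, and define $t_1>t_2$ by $\nu(t_1)=4h/3$ and $\nu(t_2)=5h/3$. Since $\varrho\le C(\nu/n)^{1/3}$, we have $t_1-t_2\ge s:=c(r/n)^{2/3}$. By (5) and Chebyshev's inequality, the event $B=\{\lambda_h-\lambda_{2h}\ge s\}$ has probability at least $1/2$ when $r\ge C$.

Now let $F=\{\lambda_1-\lambda_{r+1}\le\theta s\}$, with $0<\theta<1/4$. The ordered eigenvalues have density

$$\pi(\lambda)\propto e^{-n\|\lambda\|^2/4}\prod_{i<j}(\lambda_i-\lambda_j).$$

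For $a\in F$ and $b\in B$, write $a_{ij}=a_i-a_j$ and $b_{ij}=b_i-b_j$. Then

$$\frac{\pi((a+b)/2)}{\sqrt{\pi(a)\pi(b)}}\ \ge\ \prod_{i<j}\frac{a_{ij}+b_{ij}}{2\sqrt{a_{ij}b_{ij}}}\ \ge\ (2\sqrt\theta)^{-h^2}.$$

The last step holds because every factor is at least $1$, and the $h^2$ factors with $i\le h$ and $2h<j\le3h$ are at least $1/(2\sqrt\theta)$. The Prékopa–Leindler inequality, applied as in [17], gives $\mathbb P(F)\mathbb P(B)\le(4\theta)^{h^2}$. It remains to take $\theta$ a small enough constant. □

### 2.2. An affine mapping

The range of $A$ is unbounded, so we discretize its resolvents.

**Lemma 3.** *Let $A$ be affine and $0<\delta\le1$. There is a set $\mathcal N\subset\mathcal S_n$ of at most $(Cn^4/\delta)^{m+1}$ matrices with the following property. For each $x$ there is $X\in\mathcal N$ such that*

$$\|E\|\le3,\quad g_r(A(x)+E)\le1\quad\Longrightarrow\quad g_r(X+E)\le g_r(A(x)+E)+\delta .$$

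*Proof.* Put $S(x)=(f(x)+4)I-A(x)$, $R(x)=S(x)^{-1}$ and $\eta=2^{-12}\delta/n$. Consider the polynomials in $(x,t)\in\mathbb R^{m+1}$

$$\operatorname{adj}(tI-A(x))_{ij}-k\eta\det(tI-A(x)),\qquad k\in\mathbb Z,\quad|k|\le\lceil1/\eta\rceil .$$

There are $L\le5n^2/\eta$ of them, of degree at most $n$. They therefore realize at most $(CnL)^{m+1}$ sign patterns [23]. For each pattern taken at some point $(x,f(x)+4)$, choose one such $x$ and put $A(x)$ in $\mathcal N$.

Let $x$ and $x'$ have the same pattern. The entries of $R=R(x)$ and $R'=R(x')$ differ by at most $\eta$, so $\|R-R'\|\le n\eta$. For $\|E\|\le3$ we have $S-E\succeq I$ and $\|(S-E)^{-1}S\|\le4$, and likewise for $S'$. Hence

$$(S-E)^{-1}-(S'-E)^{-1}=(S-E)^{-1}S\,(R-R')\,S'(S'-E)^{-1}$$

has norm at most $16n\eta$.

The least eigenvalue of $S-E$ is at most $7$, so its $r+1$ least eigenvalues lie in $[1,8]$. Comparing reciprocals, the corresponding eigenvalues of $S'-E$ are at most $16$ and differ from them by at most $128\cdot16n\eta=\delta/2$. □

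**Theorem 1.** *Let $A:\mathbb R^m\to\mathcal S_n$ be affine, with $m\ge1$ and $C\sqrt{m\log n}\le r<n$. With probability at least $1-2e^{-n/4}-e^{-r^2/2}$, we have $\|G\|\le3$ and*

$$g_r(A(x)+G)\ \ge\ \tfrac12c_1(r/n)^{2/3}\qquad\text{for all }x\in\mathbb R^m .$$

*Proof.* Apply Lemma 3 with $\delta=\frac12c_1(r/n)^{2/3}$. Then $|\mathcal N|\le(Cn^5)^{m+1}\le e^{r^2/2}$. If $\|G\|\le3$ and the conclusion fails, then $g_r(X+G)\le2\delta$ for some $X\in\mathcal N$. By Lemmas 1 and 2, each of these events has probability at most $e^{-r^2}$. □

Applying the theorem to $3A$ and taking $E=G/3$ proves (2).

## 3. Closing the gap with diagonal variables

We now fix the perturbation and look for a point where the largest eigenvalues cluster. The argument is deterministic: the point comes from maximizing a cubic function of the resolvent.

### 3.1. A variational problem

Let $B\in\mathcal S_n$ with $\|B\|\le1$. Let $\mathcal R$ be the closure of

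$$\mathcal R_0:=\{(\operatorname{Diag}y-B)^{-1}:\ y\in\mathbb R^n,\ \operatorname{Diag}y\succ B\}.$$

For $\sigma>0$ define

$$\psi_\sigma(R):=\tfrac12\operatorname{tr}R^2-\tfrac\sigma3\operatorname{tr}R^3,\qquad v(\sigma):=\max_{R\in\mathcal R}\psi_\sigma(R).$$

The maximum is attained, because $\psi_\sigma$ tends to $-\infty$ at infinity in the semidefinite cone.

**Lemma 4.** *Every maximizer $R$ satisfies*

$$\operatorname{tr}R^3=\sigma\operatorname{tr}R^4,\qquad \operatorname{tr}R^2\le2\sigma\operatorname{tr}R^3,\qquad v(\sigma)\le\tfrac23\sigma\operatorname{tr}R^3.\tag{6}$$

*Proof.* Fix $j$, put $w=Re_j$, and suppose that $1+\theta R_{jj}>0$. If $R\in\mathcal R_0$, then $R+\theta ww^T$ is positive definite, with inverse

$$R^{-1}-\frac{\theta}{1+\theta R_{jj}}\,e_je_j^T .$$

So it belongs to $\mathcal R_0$. By continuity, $R+\theta ww^T\in\mathcal R$ for every $R\in\mathcal R$ and all $\theta$ near $0$.

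Along this line,

$$\psi_\sigma(R+\theta ww^T)-\psi_\sigma(R)=\theta\big[(R^3)_{jj}-\sigma(R^4)_{jj}\big]+\theta^2(R^2)_{jj}\big[\tfrac12(R^2)_{jj}-\sigma(R^3)_{jj}\big]+O(\theta^3).$$

At a maximizer this forces $(R^3)_{jj}=\sigma(R^4)_{jj}$ and $(R^2)_{jj}\le2\sigma(R^3)_{jj}$. The latter is trivial if $w=0$. Summing over $j$ gives the first two relations, and the third follows from the second. □

**Proposition 1.** *The function $\sqrt\sigma\,v(\sigma)$ is nonincreasing. In particular, $v(\sigma)\ge\frac7{162}\,n\sigma^{-1/2}$ for $0<\sigma\le1$.*

*Proof.* The function $v$ is a finite supremum of affine functions of $\sigma$, hence locally Lipschitz. Where it is differentiable, $v'(\sigma)=-\frac13\operatorname{tr}R^3$ for any maximizer $R$. By (6), $v+2\sigma v'\le0$ almost everywhere, which is the first claim.

The matrix $(2I-B)^{-1}\in\mathcal R$ has its eigenvalues in $[1/3,1]$. On that interval $t^2/2-t^3/3\ge7/162$, so $v(1)\ge7n/162$. □

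### 3.2. The $\varepsilon$-multiplicity of a diagonal shift

**Theorem 2.** *Let $B\in\mathcal S_n$ with $\|B\|\le1$, and let $0<\varepsilon\le4$. There is $y\in\mathbb R^n$ such that*

$$r_\varepsilon(B-\operatorname{Diag}y)\ >\ n\,(\varepsilon/100)^{3/2}.$$

*Proof.* Take $\sigma=\varepsilon/4$ and a maximizer $R$, and put $u_i=\sigma\lambda_i(R)$. Lemma 4 and Proposition 1 give

$$\sum u_i^4=\sum u_i^3,\qquad\sum u_i^2\le2\sum u_i^3,\qquad\sum u_i^3\ge\tfrac32\sigma^2v(\sigma)\ge\tfrac7{108}\,n\sigma^{3/2}.$$

Consider the polynomial

$$q(u)=u^2(u-\tfrac14)(2-u)=-u^4+\tfrac94u^3-\tfrac12u^2 .$$

The first two relations give $\sum q(u_i)\ge\frac14\sum u_i^3$. Moreover $q\le0$ on $[0,1/4]$ and $q\le27/16$ on $[1/4,\infty)$. The number of indices with $u_i>1/4$ is therefore at least

$$\frac{16}{27}\cdot\frac14\cdot\frac7{108}\,n\sigma^{3/2}=\frac7{5832}\,n\varepsilon^{3/2}>\frac{n\varepsilon^{3/2}}{1000}.$$

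The corresponding eigenvalues of $R$ exceed $1/\varepsilon$, and so do those of a nearby matrix $(\operatorname{Diag}y-B)^{-1}\in\mathcal R_0$. Thus $B-\operatorname{Diag}y$ is negative definite and has that many eigenvalues in $(-\varepsilon,0)$. □

**Corollary 1.** *Bound (3) holds.*

*Proof.* Let $A(x)$ range over the traceless diagonal matrices, and put $\varepsilon=100(r/n)^{2/3}$. If $\varepsilon\le4$, apply Theorem 2 to $B=E$, noting that multiples of $I$ do not affect $g_r$. If $\varepsilon>4$, use $g_r(E)\le2$. □

*Remark 1.* Theorem 2 is sharp up to the constant for $C(\log n/n)^{1/3}\le\varepsilon\le1$. In that range, Theorem 1 with $m=n$ shows that with high probability $B=G/3$ satisfies $r_\varepsilon(B-\operatorname{Diag}y)\le Cn\varepsilon^{3/2}$ for all $y$.

## 4. Closing the gap with few variables

Section 3 spends one variable on each rank-one update. We now group the updates into a few blocks. Gaussian blocks would do the job, and we replace them by blocks that have a short description. A penalty construction then encodes these descriptions in an affine mapping.

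Throughout the section, $N=2^K$ with $K$ larger than an absolute constant, and $K^7\le p<N$.

### 4.1. Gaussian compressions

Let $R\in\mathcal S_N$ be positive definite, with

$$\operatorname{tr}R^2=p,\qquad\|R\|\le1/120.\tag{7}$$

Put $k_j=p^{-1}\operatorname{tr}R^j$, so that $k_2=1$ and $k_j\le120^{2-j}$ for $j\ge2$. To an $N\times p$ matrix $V$ we associate

$$Y(V):=V^TRV+(24-k_1)I,\qquad W(V):=V^TR^2V-I.$$

The function

$$\phi(z):=\frac1z+24+\sum_{j\ge2}k_jz^{j-1},\qquad0<z<120,$$

is strictly convex, and $\phi'(1)\ge0$. It attains its minimum $\rho\in[26,27]$ at a point $z_0\le1$. Set

$$b=\rho+\frac2K,\qquad w=\rho+\frac3K,\qquad d=2K^3,\qquad P(\lambda)=\sum_{q=0}^d\frac{(q+1)\lambda^q}{w^{q+2}} .$$

The polynomial $P$ is a truncation of the series of $(w-\lambda)^{-2}$, and

$$|P(\lambda)-(w-\lambda)^{-2}|\le1\quad(|\lambda|\le b),\qquad|P(\lambda)|\le K^2\max\{1,|\lambda|/b\}^d\quad(\lambda\in\mathbb R).\tag{8}$$

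**Lemma 5.** *Let $V$ have independent $N(0,1/p)$ entries.*

*(i) With probability at least $1-e^{-cK^5}$, we have $\|W(V)\|\le\frac15$ and $0\preceq Y(V)\preceq(\rho+\frac1{2K})I$.*

*(ii) $\mathbb E\operatorname{tr}P(Y(V))\ge c\,p\sqrt K$.*

*Proof.* (i) Let $H\succeq0$ satisfy $\|H\|\le\alpha$ and $\operatorname{tr}H^2\le p\alpha^2$. For a unit vector $a$, the chi-square bounds of [15] give

$$|a^TV^THVa-p^{-1}\operatorname{tr}H|\le12\alpha$$

outside an event of probability $2e^{-4p}$. A $\frac14$-net of $9^p$ points then gives $\|V^THV-p^{-1}(\operatorname{tr}H)I\|\le24\alpha$ outside an event of probability $2e^{-p}$. With $(H,\alpha)=(R,1)$ we get $Y\succeq0$. With $(H,\alpha)=(R^2,1/120)$ we get $\|W\|\le1/5$.

For the upper bound on $Y$, consider

$$h(V):=\max\{2y^TVa-y^TR^{-1}y:\ \|a\|=1,\ \|y\|\le2\}.$$

It equals $\lambda_1(V^TRV)$ when $\|RV\|\le2$, in particular when $\|W\|\le1/5$.

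We follow the comparison argument in [10]. Let $\xi\in\mathbb R^N$ and $\zeta\in\mathbb R^p$ be independent standard Gaussian vectors. The squared $L^2$ increments of the process $\xi^Ty+\|y\|\zeta^Ta$ exceed those of $\sqrt p\,y^TVa$ by

$$(\|y\|-\|y'\|)^2+2(1-a^Ta')(\|y\|\|y'\|-y^Ty')\ \ge0 .$$

Apply the Sudakov–Fernique inequality with a deterministic offset [25], together with $2\|y\|\|\zeta\|/\sqrt p\le z_0\|y\|^2+\|\zeta\|^2/(pz_0)$. This gives

$$\mathbb Eh\le\frac1{z_0}+\mathbb E\max_y\Big[\frac{2\xi^Ty}{\sqrt p}-y^T(R^{-1}-z_0I)y\Big]=\frac1{z_0}+\frac1p\operatorname{tr}(R^{-1}-z_0I)^{-1}=\rho-24+k_1 .$$

As a function of the standard Gaussian matrix $\sqrt p\,V$, $h$ is $4/\sqrt p$-Lipschitz. So it exceeds its mean by $1/(2K)$ with probability at most $e^{-p/(128K^2)}$. Since $p\ge K^7$, (i) follows.

(ii) Wick's formula expresses $\mathbb E\operatorname{tr}(V^TRV)^q$ as a sum of nonnegative terms, indexed by the pairings of the $2q$ factors $V$. Subtracting $k_1I$ removes exactly the pairings that match the two factors of one $V^TRV$. Keeping only the noncrossing pairings, and then adding $24I$, we obtain

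$$\mathbb E\operatorname{tr}Y^q\ge p\,\alpha_q.$$

Here $\alpha_q$ is the sum over the noncrossing partitions of $q$ points, with weight $24$ for a singleton and $k_j$ for a block of size $j\ge2$.

By the free moment–cumulant relation [19], the series $z(t)=\sum_{q\ge0}\alpha_qt^{-q-1}$ solves $\phi(z(t))=t$. Lagrange inversion gives

$$(q+1)\alpha_q=[z^q]\,(z\phi(z))^{q+1}\le z_0\rho^{q+1}.$$

Thus the series converges for $t>\rho$. By analyticity, it is the inverse of the restriction of $\phi$ to $(0,z_0)$.

On $[z(w),z_0]\subset[1/28,1]$ we have $\phi''\le C$. Therefore

$$\phi'(z(w))^2=2\int_{z(w)}^{z_0}|\phi'|\,\phi''\le C(w-\rho)\le C/K .$$

Hence $\sum_q(q+1)\alpha_qw^{-q-2}=-z'(w)\ge c\sqrt K$. The terms with $q>d$ contribute at most $1$, which proves (ii). □

### 4.2. One block update

We use the following consequence of [20, Theorem 1.2]. There is a multiset $\mathcal G\subset SO(N)$ of size at most $K^C$ such that, for $U$ uniform in $\mathcal G$ and $O$ Haar distributed in $SO(N)$,

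$$\|\mathbb E\,U^{\otimes2k}-\mathbb E\,O^{\otimes2k}\|\le1-(Kk)^{-C}\qquad\text{for all }k\ge1.\tag{9}$$

**Proposition 2.** *There are a constant $c_2\in(0,1]$, an integer $\ell\le K^C$ depending only on $K$, and $N\times p$ matrices $J_p$ depending only on $N$ and $p$, with the following property. Let $R\in\mathcal S_N$ be positive definite, put $s=(p^{-1}\operatorname{tr}R^2)^{1/2}$, and assume $\|R\|\le s/120$. Then there are $\theta>0$ and a product $O$ of $\ell$ elements of $\mathcal G$ such that*

$$R':=(R^{-1}-\theta\,OJ_pJ_p^TO^T)^{-1}$$

*exists, is positive definite, and satisfies*

$$\|R'\|\le2Ks,\qquad\lambda_p(R')\ge s/120,\qquad\operatorname{tr}R'^2\ge c_2\sqrt K\,ps^2.\tag{10}$$

*Proof.* By scaling we may assume (7). Introduce the polynomial

$$F(V):=\operatorname{tr}P(Y(V))-pK^2\Big[\operatorname{tr}\big(Y(V)/b\big)^d+\operatorname{tr}\big(2W(V)\big)^d\Big].$$

Since $d$ is even, (8) shows that

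$$F(V)>0\quad\Longrightarrow\quad\|Y(V)\|\le b,\quad\|W(V)\|\le\tfrac12,\quad\operatorname{tr}(wI-Y(V))^{-2}\ge F(V)-p.\tag{11}$$

We show that $F$ is large at some point $OJ_p$.

*Fixing the singular values.* Write a Gaussian matrix $V$ as in Lemma 5 in the form $V=U_1\Sigma U_2^T$. Here $\Sigma$ is the diagonal matrix of ordered singular values, and $U_1$ is uniformly distributed among the $N\times p$ isometries. Put $\bar V=U_1(\mathbb E\Sigma)U_2^T$, and let $J_p$ be $\mathbb E\Sigma$ completed by zero rows. Then $\|J_p\|\le\sqrt N$. Since $F$ is invariant under right multiplication by orthogonal matrices and $p<N$, the variable $F(\bar V)$ is distributed as $F(OJ_p)$ with $O$ Haar in $SO(N)$.

Each singular value is a $p^{-1/2}$-Lipschitz function of $\sqrt p\,V$. So there is an event $\mathcal E$ of probability at least $1-e^{-cK^5}$ on which Lemma 5(i) holds and $\|V-\bar V\|\le1/(10K)$. On $\mathcal E$ we have $\|RV\|\le1.1$, and hence

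$$\|Y(\bar V)-Y(V)\|\le\frac1{2K},\qquad\|Y(\bar V)\|\le\rho+\frac1K,\qquad\|W(\bar V)\|\le\frac14 .$$

It follows that, on $\mathcal E$, the term subtracted in $F(\bar V)$ is at most $1$ and

$$\operatorname{tr}(wI-Y(\bar V))^{-2}\ge\tfrac12\operatorname{tr}(wI-Y(V))^{-2}.$$

Together with (8), this gives $F(\bar V)\ge\frac12\operatorname{tr}P(Y(V))-3p$ on $\mathcal E$.

Both $F(\bar V)$ and $\operatorname{tr}P(Y(V))$ have $L^2$ norm at most $N^{Cd}\le e^{CK^4}$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes at most $1$ to their expectations. Lemma 5(ii) now yields $\mathbb EF(OJ_p)\ge cp\sqrt K$.

*Replacing the Haar matrix.* As a function of the entries of $O$, $F(OJ_p)$ is an even polynomial of degree at most $2d$. The absolute values of its coefficients sum to at most $N^{Cd}$.

The operator $\mathbb E\,O^{\otimes2k}$ is the projector onto the vectors fixed by $SO(N)$. So, by (9), a product of $\ell$ independent elements of $\mathcal G$ reproduces each even moment of degree at most $2d$ within $(1-(Kd)^{-C})^\ell$. For a suitable $\ell\le K^C$, the expectation of $F$ changes by at most $1$. Some product $O$ therefore has $F(OJ_p)\ge cp\sqrt K$.

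*The update.* Take $V=OJ_p$ and $t=w+k_1-24$. By (11), the matrix

$$Z:=(tI-V^TRV)^{-1}=(wI-Y(V))^{-1}$$

satisfies $\frac1{56}I\preceq Z\preceq KI$ and $\operatorname{tr}Z^2\ge cp\sqrt K$. In particular $t>0$. With $\theta=1/t$, Woodbury's formula gives

$$R'=R+RVZV^TR\succ0 .$$

The nonzero eigenvalues of the last term are those of $Z^{1/2}(I+W(V))Z^{1/2}$, which lies between $\frac12Z$ and $\frac32Z$. The three bounds (10) follow. □

### 4.3. Encoding the updates in an affine mapping

The next construction is a variant of Kitaev's clock Hamiltonian [14], with a vanishing weight on the auxiliary blocks.

**Lemma 6.** *Let $H_0,\dots,H_L\in\mathcal S_N$, $r<N$ and $n\ge N(1+(L+1)\ell)$. There is a linear subspace $\mathcal L\subset\mathcal S_n$ of dimension at most $2+(L+1)(1+\ell+\ell|\mathcal G|)$ with the following property. For every $E\in\mathcal S_n$ with leading $N\times N$ block $B$, all real $\theta_i$, and all products $O_i$ of $\ell$ elements of $\mathcal G$,*

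$$\inf_{X\in\mathcal L}g_r(X+E)\ \le\ g_r\Big(B+\sum_{i=0}^L\theta_iO_iH_iO_i^T\Big).$$

*Proof.* Split $u\in\mathbb R^n$ into a first block $u_0\in\mathbb R^N$, blocks $u_{i,j}\in\mathbb R^N$ for $0\le i\le L$ and $1\le j\le\ell$, and a remainder $u_*$. Write $O_i=U_{i,1}\cdots U_{i,\ell}$. For $\tau,M>0$, set $u_{i,0}:=\tau u_0$ and consider the quadratic form

$$\tau^{-2}\sum_i\theta_i\,u_{i,\ell}^TH_iu_{i,\ell}-M\Big(\|u_*\|^2+\sum_{i,j}\|u_{i,j}-U_{i,j}^Tu_{i,j-1}\|^2\Big).$$

Because the $U_{i,j}$ are orthogonal, this is a linear combination of the forms

$$\|u_0\|^2,\quad\|u_*\|^2,\quad\|u_{i,j}\|^2,\quad u_{i,\ell}^TH_iu_{i,\ell},\quad u_0^TUu_{i,1},\quad u_{i,j-1}^TUu_{i,j}\ \ (j\ge2),$$

with $U\in\mathcal G$. Let $\mathcal L$ be their span.

Add $E$ and let $M\to\infty$. The $N$ largest eigenvalues converge to those of the restriction to the $N$-dimensional subspace on which the penalty vanishes. On that subspace $u_{i,\ell}=\tau O_i^Tu_0$ and $\|u\|^2=(1+O(\tau^2))\|u_0\|^2$, and the form equals

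$$u_0^T\Big(B+\sum_i\theta_iO_iH_iO_i^T+O(\tau)\Big)u_0 .$$

Let $\tau\to0$. □

**Theorem 3.** *Let $n\ge C$ and $1\le r<n$. There is a linear subspace $\mathcal L\subset\mathcal S_n$ of dimension at most $(\log n)^C$ such that, for every $E$ with $\|E\|\le1$,*

$$\inf_{X\in\mathcal L}g_r(X+E)\ \le\ n^{C/\log\log n}(r/n)^{2/3}.$$

*In particular, (4) holds.*

*Proof.* Fix $C_1$ such that $1+K\ell\le K^{C_1}$. Let $N=2^K$ be the largest power of two with $NK^{C_1}\le n$, so that $N\ge n/(\log n)^C$. Define

$$p_0=\lfloor N/360^2\rfloor,\qquad p_{i+1}=\lfloor c_2\,240^{-2}K^{-3/2}p_i\rfloor,\qquad r'=\max\{r+1,K^7\}.$$

If $p_0<r'$, then $r\ge cN$, and the bound $g_r(E)\le2$ suffices. Otherwise, let $L$ be the last index with $p_L\ge r'$. Then $L\le\log N/\log K$, and so $L+1\le K$. Let $\mathcal L$ be given by Lemma 6 with $H_i=J_{p_i}J_{p_i}^T$. Its dimension is at most $K^C$.

Given $E$ with leading block $B$, start from $R_0=(2I-B)^{-1}$. For $i=0,\dots,L$, obtain $R_{i+1}$ from $R_i$ by Proposition 2 with $p=p_i$. To check the hypothesis, put $s_i=(p_i^{-1}\operatorname{tr}R_i^2)^{1/2}$. The spectrum of $R_0$ lies in $[1/3,1]$, so $s_0\ge120\ge120\|R_0\|$. For $i<L$, (10) gives

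$$s_{i+1}\ge240Ks_i\ge120\|R_{i+1}\|.$$

Thus every step is legitimate, and $s_L\ge120K^L$.

The matrix $B+\sum_i\theta_iO_iH_iO_i^T=2I-R_{L+1}^{-1}$ has all its eigenvalues below $2$. By (10), at least $p_L\ge r+1$ of them are at least $2-120/s_L$. Lemma 6 then gives

$$\inf_{X\in\mathcal L}g_r(X+E)\le K^{-L}.$$

Finally, $p_{L+1}<r'$ implies $r'\ge c^{L+2}K^{-3(L+1)/2}N$. Since $r'\le K^7r$, we obtain

$$K^{-L}\le C^{L+2}K^6(r/N)^{2/3}\le n^{C/\log\log n}(r/n)^{2/3}.\qquad\square$$

## 5. First-order algorithm

We return to $(P)$ and put $\kappa:=\max_{\|x\|=1}\|\mathcal Ax\|$. A gap $g_r$ makes the model built on $r$ eigenvectors accurate to second order. Estimates of this kind appear in [22, Sect. 2.3] and [11], and we need the following form.

**Lemma 7.** *Let $g_r(X)\ge\gamma>0$, and let the columns of $Q$ be $r$ leading orthonormal eigenvectors of $X$. For all $D\in\mathcal S_n$,*

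$$0\le\lambda_1(X+D)-\lambda_1(Q^T(X+D)Q)\le2\|D\|^2/\gamma .$$

*Proof.* The left inequality is clear. Put $\delta=\|D\|$ and $\lambda=\lambda_1(Q^T(X+D)Q)$, so that $\lambda\ge\lambda_1(X)-\delta$. Split a unit vector as $a+b$, with $a$ in the range of $Q$ and $b$ orthogonal to it. Then

$$(a+b)^T(X+D)(a+b)\le\lambda+2\delta\|a\|\|b\|+(2\delta-\gamma)\|b\|^2\le\lambda+2\sqrt2\,\delta\|b\|-\gamma\|b\|^2,$$

and the right side is at most $\lambda+2\delta^2/\gamma$. □

We combine this model with the acceleration scheme of [5].

**Algorithm 1.**

*Step 0 (Initialization).* Choose $\bar\varepsilon>0$, $r$ and $x_0$. Draw $G$ once and set $\tilde A=A+\bar\varepsilon G/12$. Set $\gamma=c_1\bar\varepsilon(r/n)^{2/3}/24$, $\mu=4\kappa^2/\gamma$, $y_0=x_0$, $t_0=1$ and $k=0$.

*Step 1 (Eigenvectors).* Compute $r$ leading orthonormal eigenvectors $Q_k$ of $\tilde A(y_k)$.

*Step 2 (Model step).* Let $x_{k+1}$ minimize $\lambda_1(Q_k^T\tilde A(x)Q_k)+\frac\mu2\|x-y_k\|^2$.

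*Step 3 (Update).* Define $t_{k+1}>1$ by $t_{k+1}^2-t_{k+1}=t_k^2$, and set $y_{k+1}=x_{k+1}+\frac{t_k-1}{t_{k+1}}(x_{k+1}-x_k)$. Increase $k$ and go to Step 1.

The dual of Step 2 is a quadratic program over the semidefinite matrices of order $r$ and unit trace, like the projection problem of [22].

**Theorem 4.** *Let $\kappa>0$ and $C\sqrt{m\log n}\le r<n$. With probability at least $1-2e^{-n/4}-e^{-r^2/2}$, the following holds for all $z\in\mathbb R^m$ and $k\ge1$:*

$$k\ \ge\ C\Big(\frac nr\Big)^{1/3}\frac{\kappa\|x_0-z\|}{\bar\varepsilon}\quad\Longrightarrow\quad f(x_k)\le f(z)+\bar\varepsilon .$$

*Proof.* Apply Theorem 1 to $12A/\bar\varepsilon$. With the stated probability, $\tilde f:=\lambda_1\circ\tilde A$ satisfies $|\tilde f-f|\le\bar\varepsilon/4$, and $g_r(\tilde A(x))\ge\gamma$ for all $x$. Lemma 7 and the strong convexity in Step 2 give, for all $u$,

$$\tilde f(x_{k+1})\le\tilde f(u)+\tfrac\mu2\big(\|u-y_k\|^2-\|u-x_{k+1}\|^2\big).$$

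Take $u=(1-1/t_k)x_k+z/t_k$ and put $v_k=t_ky_k-(t_k-1)x_k$. By convexity,

$$t_k^2\big(\tilde f(x_{k+1})-\tilde f(z)\big)+\tfrac\mu2\|z-v_{k+1}\|^2\le(t_k^2-t_k)\big(\tilde f(x_k)-\tilde f(z)\big)+\tfrac\mu2\|z-v_k\|^2 .$$

These inequalities telescope, and $t_{k-1}\ge(k+1)/2$. Hence

$$\tilde f(x_k)-\tilde f(z)\le\frac{2\mu\|x_0-z\|^2}{(k+1)^2},$$

which is at most $\bar\varepsilon/2$ for the stated $k$. □

*Remark 2.* Normalize $\kappa\|x_0-z\|=1$. Exponential smoothing [18] takes $O(\sqrt{\log n}/\bar\varepsilon)$ iterations, each with a full matrix exponential. Stochastic smoothing [3] takes $O(\sqrt n/\bar\varepsilon)$ iterations with sampled leading eigenvectors. With the least admissible $r$, Algorithm 1 computes $O((nm\log n)^{1/3}/\bar\varepsilon)$ eigenvectors in total. These counts ignore arithmetic cost, and $G$ is dense.

## 6. Conclusion

For $r\ge C\sqrt{m\log n}$, the uniform gap that a tolerance $\bar\varepsilon$ can buy in the worst case is of order $\bar\varepsilon(r/n)^{2/3}$ when $m\ge n-1$. The same holds up to a factor $n^{o(1)}$ when $m\ge(\log n)^C$. A Gaussian perturbation attains this order.

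The upper bounds concern the gap on all of $\mathbb R^m$. The points that they produce need not be near a minimizer, so they are not lower bounds on iteration counts. We have not determined $\Gamma$ for bounded $m$, or for $r$ between $\sqrt{2m}$ and $C\sqrt{m\log n}$. We also do not know whether the factor $n^{o(1)}$ in (4) can be removed.
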